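# The half-derivative rule for X-ray images of homogeneous bodies

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A Besov prior for X-ray tomography can be chosen by measuring the smoothness of one X-ray image and subtracting one half. This rule was derived for random wavelet series. We ask when it is correct for the indicator function of a body in $\mathbb R^n$, for almost every viewing direction and with smoothness measured in $L^p$. For $n\ge3$ and $r\ge2$, it is correct for all bodies with $C^r$ boundary exactly when $p\le2$, or when $p\le4$ and $r\ge n$. We find the least possible gain of smoothness, for every $p$, for convex bodies and for $C^r$ boundaries with $r\ge n$. In particular, almost every X-ray image of a convex body is Hölder continuous of every order below $1/n$, and $1/n$ cannot be increased. For $1\le r<n$ we find the least gain if $p\le2$ or $n=2$. In the remaining range we prove an upper bound, which is the exact value if the Kakeya maximal inequality holds in $\mathbb R^n$.

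Keywords: tomography, Besov space, convex body, generic projection.

Mathematics Subject Classification: 44A12, 46E35, 52A20.

## 1 Introduction

An X-ray image records the integrals of an attenuation coefficient $f$ along a family of lines. For parallel beams in $\mathbb R^n$, $n\ge2$, the image in direction $\theta\in S^{n-1}$ is

$$P_\theta f(y)=\int_{\mathbb R}f(y+t\theta)\,dt,\qquad y\in\theta^\perp .$$

To reconstruct $f$ with a Besov prior, one has to choose the space $B^s_p=B^s_{p,p}$. In (Vänskä, Lassas and Siltanen, 2009), the smoothness $s'$ of an X-ray image is estimated for a given $p$, and the prior is chosen by the *half-derivative rule*

$$s=s'-\frac12. \tag{1.1}$$

The rule is obtained there for isotropic random wavelet series, where the half comes from summing independent coefficients along a ray. It is then tested on the Shepp–Logan phantom with $p=1.5$, and two of the three estimators give a difference of 0.4–0.5.

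The phantom, however, is piecewise constant, and its wavelet coefficients are lined up along curves. Its half derivative has another origin: the chords of an ellipse shrink like a square root near a tangent. This suggests a question. For which shapes, and for which $p$, is (1.1) correct?

We consider $f=1_K$ for three classes of bodies $K$:

(a) **Convex bodies**, with no smoothness assumption.

(b) **Bodies with rough boundaries**, of class $C^r$ with $1\le r<n$.

(c) **Bodies with smooth boundaries**, of class $C^r$ with $n\le r\le\infty$.

No curvature condition is imposed. Write $s_p(u)=\sup\{s:u\in B_p^s\}$ for $1\le p\le\infty$. The *gain* in direction $\theta$, and the *least gain* of a class $\mathcal C$, are

$$G_p(K,\theta)=s_p(P_\theta1_K)-s_p(1_K),\qquad \Gamma_p(\mathcal C)=\inf_{K\in\mathcal C}\ \operatorname*{ess\,inf}_{\theta}\,G_p(K,\theta).$$

A null set of directions must be discarded, since a cube seen along an edge gains nothing. We prove the values in Table 1, where

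$$\alpha_p(m)=\frac1m+\frac{m-2}{mp},\qquad \beta_p(m)=\frac1m+\frac{(m+1)(m-2)}{2mp}. \tag{1.2}$$

| Class | $1\le p\le2$ | $2<p\le\infty$ |
|---|---|---|
| convex | $1/2$ | $\alpha_p(n)$ |
| $C^r$, $1\le r<2$ | $\alpha_p(r)$ | $\alpha_p(n)$ † |
| $C^r$, $2\le r<n$ | $1/2$ | $\alpha_p(n)$ † |
| $C^r$, $n\le r\le\infty$ | $1/2$ | $\min_{m=2,\dots,n}\beta_p(m)$ |

Table 1: The least gain. For $n\ge3$, the entries marked † are proved as upper bounds, and equality assumes the Kakeya maximal inequality (4.3). Everything else is unconditional.

A $C^2$ body never gains more than $1/2$. Hence (1.1) is exact, in almost every direction, for all $C^2$ bodies when $p\le2$. For $n\ge3$, the largest admissible $p$ jumps from 2 to 4 when the boundary reaches $n$ derivatives. Neither conclusion uses (4.3).

The case $p=2$ of the lower bounds is the classical Sobolev estimate (Natterer, 2001), and the planar case $p>2$ follows from it by embedding. For general functions, interpolation gives the gain $\min(1/p,1-1/p)$, compare (Strichartz, 1981). The sharp $L^2$ average decay of $\widehat{1_K}$ is proved in (Brandolini, Hofmann and Iosevich, 2003). Smoothness of projections of measures is studied in (Peres and Schlag, 2000; Algom, Rodriguez Hertz and Wang, 2026).

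Two qualitative theorems are close to our results. The theorem of (Ewald, Larman and Rogers, 1970) implies that almost every X-ray image of a convex body is continuous. We use their covering method, see also (Bárány and Larman, 1988), to find the sharp exponent. The singularities of almost every projection of a $C^\infty$ surface are described in (Mather, 1973). Lemma 5.1 is a hypersurface version of that transversality argument in which the derivatives are counted. The example showing that $n$ derivatives are needed adapts the construction of (Whitney, 1935). Apart from the classical cases just mentioned, the values in Table 1 appear to be new.

## 2 Besov space notation

A *convex body* is a compact convex set with nonempty interior. A *$C^r$ body* is a nonempty compact set which, near each boundary point and after a rotation, is the region under the graph of a $C^r$ function. For noninteger $r$, $C^r$ is the Hölder class. We write $\pi_\theta$ for the orthogonal projection onto $\theta^\perp$, and

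$$u_\theta=P_\theta1_K,\qquad N_\delta=\{x:\operatorname{dist}(x,\partial K)\le\delta\}.$$

The scale $\delta$ is always small. Positive constants $c,C$ are independent of the scale, and in Sections 3 and 4 also of $\theta$.

For a bounded, compactly supported function $u$, let

$$\Delta_hu(y)=u(y+h)-u(y),\qquad \omega_p(u,\delta)=\sup_{|h|\le\delta}\|\Delta_h^2u\|_p .$$

We use the following standard facts (Triebel, 1983). First,

$$\min\{s_p(u),2\}=\min\Big\{\liminf_{\delta\to0}\frac{\log\omega_p(u,\delta)}{\log\delta},\,2\Big\}. \tag{2.1}$$

Second, $s_p(u)$ is a concave function of $1/p$, by Hölder's inequality for the Littlewood–Paley pieces. Third, local Besov smoothness is preserved by smooth changes of variables. The Littlewood–Paley description also shows that $s_p(P_\theta f)$ is a Borel function of $(f,\theta)\in L^1\times S^{n-1}$.

For our bodies, the set where $\Delta_{2h}1_K\ne0$ has measure comparable to $|h|$, and $\Delta_h^21_K$ is an odd integer on it. Hence $s_p(1_K)=1/p$. The gain is therefore concave in $1/p$, while $\alpha_p(m)$ is affine in $1/p$.

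For $h\in\theta^\perp$ with $|h|\le\delta$ we have

$$|\Delta_hu_\theta|\le P_\theta1_{N_\delta}. \tag{2.2}$$

Also, if $s\le2$ and $q>0$, summation over dyadic $\delta$ gives

$$\int\omega_p(u_\theta,\delta)^q\,d\theta\le C_\epsilon\delta^{qs-\epsilon}\ \text{ for all }\epsilon>0\quad\Longrightarrow\quad s_p(u_\theta)\ge s\ \text{ for a.e. }\theta. \tag{2.3}$$

The next lemma is the classical case.

**Lemma 2.1.** *If $K$ is a convex or $C^1$ body, then $G_2(K,\theta)\ge1/2$ for almost every $\theta$. If $n=2$, the same holds for $G_p$, $2\le p\le\infty$.*

*Proof.* By the Fourier slice theorem, for $0<s<1/2$,

$$\int_{S^{n-1}}\int_{\theta^\perp}|\xi|^{2s+1}|\widehat{u_\theta}(\xi)|^2\,d\xi\,d\theta=C\int_{\mathbb R^n}|\xi|^{2s}|\widehat{1_K}(\xi)|^2\,d\xi<\infty .$$

So $s_2(u_\theta)\ge1$ almost everywhere. If $n=2$, the Sobolev embedding gives $s_\infty(u_\theta)\ge1/2$, and concavity gives the other values of $p$. □

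**Lemma 2.2.** *If $K$ is a $C^2$ body, then $G_p(K,\theta)\le1/2$ for all $p$ and $\theta$.*

*Proof.* The body is the union of the closed balls $B(x,R)\subset K$ for some fixed $R>0$. Let $Z\subset\theta^\perp$ be the compact set of their projected centres. Fix a unit vector $e\in\theta^\perp$, and let $z_0$ maximize $z\cdot e$ on $Z$.

Take a line in $\theta^\perp$ parallel to $e$ and within distance $R/2$ of $z_0$. Let $y$ be its last point in $\pi_\theta K$, and choose $z\in Z$ with $|y-z|\le R$. Then

$$(y-z)\cdot e\ge(y-z_0)\cdot e\ge R/2 .$$

For $0<t<\delta\le R/2$ it follows that

$$\Delta^2_{\delta e}u_\theta(y-te)=u_\theta(y-te)\ge2\sqrt{Rt-t^2}\ge\sqrt{Rt}.$$

Integrating over $t$ and over the lines gives $\omega_p(u_\theta,\delta)\ge c\delta^{1/2+1/p}$. □

## 3 Convex bodies

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be a convex body. Then*

$$\int_{S^{n-1}}\sup_{|h|\le\delta}\|\Delta_hu_\theta\|_\infty^n\,d\theta\le C\delta. \tag{3.1}$$

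*For almost every $\theta$ and all $p$, we have $G_p(K,\theta)\ge\min\{1/2,\alpha_p(n)\}$.*

*Proof.* We may assume $B(0,R)\subset K$. Let $\|\cdot\|_K$ be the gauge of $K$, and put

$$\epsilon=2\delta/R,\qquad A=\{x:1-\epsilon\le\|x\|_K<1\},\qquad M(x)=\{v:x\pm v\in K\}.$$

Choose a maximal family of points $x_i\in A$ for which the Macbeath regions $x_i+\frac12M(x_i)$ are disjoint. The family is countable, since these regions have interior points.

For $x\in A$ and $v\in M(x)$ we have $\|x+v\|_K\ge2\|x\|_K-\|x-v\|_K\ge1-2\epsilon$. So the regions lie in a shell of volume $O(\delta)$, and

$$\sum_i|M(x_i)|\le C\delta .$$

Let $x\in A$. By maximality, $x+a/2=x_i+b/2$ for some $i$, $a\in M(x)$ and $b\in M(x_i)$. For $v\in M(x)$,

$$x_i\pm\tfrac13v=\tfrac13(x+a)+\tfrac13(x\pm v)+\tfrac13(x_i-b)\in K .$$

Thus $M(x)$ is contained in the star-shaped set $W=\bigcup_i3M(x_i)$. Its radial function $\varrho$ satisfies

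$$\int\varrho(\theta)^n\,d\theta=n|W|\le C\delta. \tag{3.2}$$

The function $u=u_\theta$ is concave on the shadow $\Sigma=\pi_\theta K$ and vanishes outside it. Suppose that an interior point $y$ of $\Sigma$ is within $2\delta$ of a point outside $\Sigma$. Then $y\notin(1-\epsilon)\Sigma$, so the midpoint $x$ of the chord over $y$ belongs to $A$. Since $\frac12u(y)\theta\in M(x)$,

$$u(y)\le2\varrho(\theta). \tag{3.3}$$

Let $0<|h|\le\delta$, and ignore the null set of $y$ for which $y+\mathbb Zh$ meets $\partial\Sigma$. Suppose $\Delta_hu(y)>0$, and let $k\ge0$ be the least integer with $y-kh\notin\Sigma$. If $k=0$, then $\Delta_hu(y)=u(y+h)$. If $k\ge1$, concavity gives

$$\Delta_hu(y)\le\Delta_hu\big(y-(k-1)h\big)\le u\big(y-(k-2)h\big).$$

In both cases (3.3) applies. Replacing $h$ by $-h$, we get $\|\Delta_hu\|_\infty\le2\varrho(\theta)$. Now (3.2) proves (3.1), and (2.3) gives $G_\infty\ge1/n$ almost everywhere.

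Next, $\Delta_h^2u(y)\le0$ unless the segment $[y,y+2h]$ meets $\partial\Sigma$. This happens on a set of measure $O(|h|)$. Since $\Delta_h^2u$ has integral zero,

$$\|\Delta_h^2u\|_1=2\int(\Delta_h^2u)_+\le C|h|^{1/2}\|\Delta_h^2u\|_2 .$$

By Lemma 2.1, $s_2(u_\theta)\ge1$, and hence $s_1(u_\theta)\ge3/2$, almost everywhere. The claim follows by concavity from the cases $p=1,2,\infty$. □

## 4 Bodies with rough boundaries

Without convexity, a ray may be almost tangent to the boundary at many places. For $p=1$ their contributions can be estimated separately.

**Theorem 4.1.** *Let $K$ be a $C^r$ body, $1\le r\le2$. For almost every $\theta$ and all $1\le p\le2$, we have $G_p(K,\theta)\ge\alpha_p(r)$.*

*Proof.* By Lemma 2.1 and concavity, it suffices to show $s_1(u_\theta)\ge2-1/r$. For $r=1$ this follows from $s_2(u_\theta)\ge1$ and compact support.

Let $\gamma=r-1>0$. The outer unit normal $\nu$ satisfies

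$$|\nu(x)-\nu(\tilde x)|\le C|x-\tilde x|^\gamma,\qquad |\nu(x)\cdot(x-\tilde x)|\le C|x-\tilde x|^r \tag{4.1}$$

on $\partial K$. Put $\rho=\delta^{1/r}$. Take a partition of unity $\chi_i$ on $\partial K$ with $O(\rho^{1-n})$ terms, where $\chi_i$ is supported in $B(x_i,\rho)$, $x_i\in\partial K$, and has Lipschitz constant $O(1/\rho)$.

Let $\mu_i$ be the image under $\pi_\theta$ of the vector measure $\chi_i\nu\,d\sigma$, where $\sigma$ is surface measure. By the divergence theorem, $\partial_eu_\theta=-\sum_ie\cdot\mu_i$ for $e\in\theta^\perp$. Hence, for $|h|\le\delta$,

$$\|\Delta_h^2u_\theta\|_1\le\delta\sum_i\|\Delta_h\mu_i\|,$$

where $\|\cdot\|$ is total variation. With $\phi=|\nu(x_i)\cdot\theta|$, we claim that

$$\|\Delta_h\mu_i\|\le C\rho^{n-1}\min\{1,\rho^\gamma/\phi\}. \tag{4.2}$$

Since $\|\mu_i\|\le C\rho^{n-1}$, we may assume $\phi\ge C_0\rho^\gamma$ with $C_0$ large. Let $U=\{x\in\partial K:|x-x_i|<2\rho\}$. Then $\phi/2\le|\nu\cdot\theta|\le2\phi$ on $U$. If $v=x-\tilde x$ with $x,\tilde x\in U$, then $|\nu(x_i)\cdot v|\le C\rho^\gamma|v|$ by (4.1). Writing $v=\pi_\theta v+(v\cdot\theta)\theta$, we get

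$$\phi|v|\le2|\pi_\theta v|+C\rho^\gamma|v|,\qquad\text{and so}\qquad |v|\le4|\pi_\theta v|/\phi .$$

Thus $\pi_\theta$ is a $C^1$ diffeomorphism of $U$ onto an open set of measure at most $C\phi\rho^{n-1}$. The density $m$ of $\mu_i$ is continuous, has compact support in this set, and is given by

$$m(\pi_\theta x)=\frac{\chi_i(x)\nu(x)}{|\nu(x)\cdot\theta|}.$$

The right side changes by at most $C(|v|\rho^{-1}\phi^{-1}+|v|^\gamma\phi^{-2})$ between $x$ and $\tilde x$. Therefore

$$|\Delta_hm(y)|\le C\big(\delta\rho^{-1}\phi^{-2}+\delta^\gamma\phi^{-2-\gamma}\big).$$

This also holds if only one of $y,y+h$ lies in $\pi_\theta U$, because the segment between them then contains a point of $\pi_\theta U$ where $m=0$. Multiplying by the measure of the support,

$$\|\Delta_h\mu_i\|\le C\rho^{n-1}\big(\rho^\gamma/\phi+(\rho^\gamma/\phi)^r\big),$$

which proves (4.2).

Integrating (4.2) over $\theta$ and summing over $i$, we obtain

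$$\int\omega_1(u_\theta,\delta)\,d\theta\le C\delta\rho^\gamma\log(1/\rho)\le C\delta^{2-1/r}\log(1/\delta).$$

Now apply (2.3). □

For $p>2$ the alignment of distant tangencies matters. Let $F^*_\delta(\theta)$ be the supremum of the averages of $|F|$ over tubes of length one and radius $\delta$ parallel to $\theta$. The *Kakeya maximal inequality* in $\mathbb R^n$ is the statement

$$\|F_\delta^*\|_{L^n(S^{n-1})}\le C_\epsilon\delta^{-\epsilon}\|F\|_{L^n(\mathbb R^n)}\qquad\text{for all }\epsilon>0. \tag{4.3}$$

For $n=3$ it is the main theorem of the preprint (OpenAI, 2026). We treat it as a hypothesis.

**Theorem 4.2.** *Assume (4.3) in $\mathbb R^n$, and let $K$ be a $C^1$ body. For almost every $\theta$ and all $2\le p\le\infty$, we have $G_p(K,\theta)\ge\alpha_p(n)$.*

*Proof.* The disc of radius $\delta$ about any point of $N_\delta$, perpendicular to $\theta$, lies in $N_{2\delta}$. So (2.2) gives

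$$\omega_\infty(u_\theta,\delta)\le C(1_{N_{2\delta}})^*_\delta(\theta).$$

Since $|N_{2\delta}|\le C\delta$, (4.3) and (2.3) give $G_\infty\ge1/n$ almost everywhere. Use Lemma 2.1 and concavity. □

## 5 Bodies with smooth boundaries

Let $K$ be a $C^n$ body. Choose $F\in C^n(\mathbb R^n)$ with $K=\{F\le0\}$ and $\nabla F\neq0$ on $\partial K=\{F=0\}$. Put

$$F_k(x,\theta)=(\theta\cdot\nabla)^kF(x),\qquad 0\le k\le n .$$

**Lemma 5.1.** *Almost every $\theta$ has the following property. If $0\le k\le n-1$ and $F_0=\dots=F_k=0$ at $x$, then $\nabla_xF_0,\dots,\nabla_xF_k$ are linearly independent at $x$. For such $\theta$, the functions $F_0,\dots,F_n$ have no common zero.*

*Proof.* By homogeneity we may let $\theta$ range over $\mathbb R^n$. The case $k=0$ holds for all $\theta$, and we proceed by induction.

Let $O$ be the open set of $(x,\theta)$ where $\nabla_xF_0,\dots,\nabla_xF_{k-1}$ are independent. Since

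$$\nabla_\theta F_0=0,\qquad\nabla_\theta F_i=i\,\nabla_xF_{i-1},$$

the map $\Phi=(F_0,\dots,F_k)$ is a submersion on $O$. Hence $Z=O\cap\Phi^{-1}(0)$ is a $C^{n-k}$ manifold of dimension $2n-k-1$.

The critical values of a $C^l$ map from dimension $d_1$ to dimension $d_2$ form a null set if $l\ge\max(1,d_1-d_2+1)$ (Sard, 1942). For the projection $Z\to\mathbb R^n$, $(x,\theta)\mapsto\theta$, this condition reads $l\ge n-k$. So almost every $\theta$ is a regular value.

At a point of $Z$ over a regular value, every $b\in\mathbb R^n$ has a lift $(a,b)\in\ker D\Phi$. The range of $D_\theta\Phi$ is then contained in that of $D_x\Phi$, so $D_x\Phi$ is onto. By the induction hypothesis, for almost every $\theta$ all zeros of $\Phi(\cdot,\theta)$ give points of $Z$. This completes the induction.

At a common zero of $F_0,\dots,F_n$, the nonzero vector $\theta$ would be orthogonal to the $n$ independent vectors $\nabla_xF_0,\dots,\nabla_xF_{n-1}$, which is impossible. □

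**Theorem 5.2.** *Let $K\subset\mathbb R^n$ be a $C^n$ body. For almost every $\theta$ and all $p$,*

$$G_p(K,\theta)\ge\min_{m=2,\dots,n}\beta_p(m).$$

*Proof.* Since $\beta_p(2)=1/2$, Theorem 4.1 covers $p\le2$. Let $p>2$, and fix $\theta$ as in Lemma 5.1.

At a point of $\partial K$, let $k\in\{1,\dots,n\}$ be the first index with $F_k\ne0$. On a small ball $B$ about that point, $|F_k|\ge c$, and $F_0,\dots,F_{k-1}$ are part of a $C^1$ coordinate system with Jacobian bounded below. Finitely many such balls cover $N_\delta$, on which $|F|\le C\delta$. By (2.2), it suffices to estimate

$$v=P_\theta1_{B\cap\{|F|\le\delta\}} .$$

By Rolle's theorem, a line parallel to $\theta$ meets $B\cap\{|F|\le\delta\}$ in a bounded number of intervals. If $v(y)>\lambda$, the line over $y$ therefore contains an interval $I\subset B$ of length $c\lambda$ on which $|F|\le\delta$. Taking a $k$th difference of $F$ across $I$ gives

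$$\lambda^k\le C\delta. \tag{5.1}$$

In particular $v\le C\delta^{1/n}$, which settles $p=\infty$.

By (5.1), the Taylor polynomial of $F|_I$ of degree $k-1$ is $O(\delta)$ on $I$. Equivalence of norms on polynomials, and the Taylor remainder, give

$$|F_i|\le C\delta\lambda^{-i}\quad\text{on }I,\qquad0\le i<k .$$

Let $1\le m\le k$. The first $m$ of these conditions define a subset of $B$ of volume at most $C\delta^m\lambda^{-m(m-1)/2}$. By Fubini's theorem,

$$\lambda^p|\{v>\lambda\}|\le CQ_m(\lambda),\qquad Q_m(\lambda)=\delta^m\lambda^{p-1-m(m-1)/2}.$$

We have $Q_m(\delta^{1/m})=\delta^{1+p\beta_p(m)}$. For $m\ge2$ we also have $Q_m=Q_{m-1}$ at $\lambda=\delta^{1/(m-1)}$.

Use $Q_m$ on the range $\delta^{1/(m-1)}\le\lambda\le\delta^{1/m}$, where it is largest at an endpoint. Use $Q_k$ on $\delta^{1/k}\le\lambda\le C\delta^{1/k}$. The set $\{v\le\delta\}$ contributes at most $C\delta^p=C\delta^{1+p\beta_p(1)}$ to $\|v\|_p^p$. Summing over dyadic $\lambda$, we get

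$$\|v\|_p^p\le C\log(1/\delta)\max_{1\le m\le n}\delta^{1+p\beta_p(m)} .$$

The term $m=1$ can be dropped, because $\beta_p(1)=1-1/p>\beta_p(2)$. Now apply (2.1). □

## 6 Examples

We show that the bounds above cannot be improved. Write $x=(x',x_n)$. In Sections 6.1 and 6.2 we use directions

$$\theta\parallel(1,b,a),\qquad b\in[0,1]^{n-2},\quad a\in[0,1]. \tag{6.1}$$

The examples there contain thin plates that are seen edge-on.

**Lemma 6.1.** *Let $\Lambda(x)=x_n-\ell(x')$, with $\ell$ affine, be constant along $\theta$. Let $E\subset\{|\Lambda|\le C\delta\}$ have diameter at most $C\rho$ and volume at least $c\delta\rho^{n-1}$. Then $P_\theta1_E\ge c'\rho$ on a set of measure at least $c'\delta\rho^{n-2}$. Moreover, $\Lambda(y+t\pi_\theta e_n)=\Lambda(y)+t$.*

*Proof.* The gradient of $\Lambda$ lies in $\theta^\perp$ and has length at least one. So $P_\theta1_E$ is supported on a set of measure $O(\delta\rho^{n-2})$. It is bounded by $C\rho$ and has integral $|E|$, which gives the first claim. The second holds because $e_n-\pi_\theta e_n$ is parallel to $\theta$. □

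### 6.1 A paraboloid with facets

**Theorem 6.2.** *Let $n\ge3$. There is a convex body $K$ such that $G_p(K,\theta)=\alpha_p(n)$ for almost every direction (6.1) and all $2\le p\le\infty$.*

*Proof.* For $k\ge3$, put $L=2^{-k^2}$ and $\rho=L/3$. The centres of generation $k$ are the points $z=L(q_1,q)\in\mathbb R^{n-1}$ with

$$q_1\in\mathbb Z,\quad|Lq_1|\le n,\qquad q\in\mathbb Z^{n-2},\quad Lq\in[2^{-k},\tfrac32\,2^{-k}]^{n-2}.$$

The number of admissible $q$ is $M=L^{2-n+o(1)}$. The balls $B(z,\rho)$ of all generations are disjoint.

Each centre determines an affine function with gradient $z$,

$$\ell_z(x')=\tfrac12|x'|^2+\tfrac12\big(\rho^2-|x'-z|^2\big).$$

Let $g$ be the supremum of $|x'|^2/2$ and all the $\ell_z$. Let $K=\{g(x')\le x_n\le H\}$ with $H$ large. Then $K$ is a convex body, and $g=\ell_z$ on $B(z,\rho)$.

Choose $(b,a)$ uniformly at random. Modulo one, the variables $q\cdot b-a/L$ are uniform and pairwise independent, since the integer vectors $(q,-1/L)$ are pairwise linearly independent. For large $k$, the number of them within $k^2/M$ of an integer has mean $2k^2$ and variance at most $2k^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost every $(b,a)$ has, for all large $k$, a centre $z$ with

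$$\epsilon:=z\cdot(1,b)-a,\qquad|\epsilon|\le w:=Lk^2/M=\rho^{n-1+o(1)} .$$

As $n\ge3$, we have $w\le\rho$ for large $k$. Put $\delta=w\rho=\rho^{n+o(1)}$ and

$$\Lambda(x)=x_n-\ell_z(x')+\epsilon(x_1-z_1).$$

This function is constant along $\theta$. For $x\in K$ and $t=|x'-z|$,

$$\Lambda(x)\ge\tfrac12(t^2-\rho^2)_+-wt\ge-\delta .$$

On the other hand, $K$ contains the plate $E=\{|x'-z|\le\rho,\ \delta\le\Lambda\le2\delta\}$. With $h=-4\delta\pi_\theta e_n$, we thus have $\Delta_h^2u_\theta=u_\theta\ge P_\theta1_E$ on $\pi_\theta E$. Lemma 6.1 gives

$$\omega_p(u_\theta,4\delta)\ge c\rho(\delta\rho^{n-2})^{1/p}=\delta^{1/p+\alpha_p(n)+o(1)} .$$

So $G_p\le\alpha_p(n)$. Theorem 3.1 gives the reverse inequality. □

### 6.2 Graphs with small bumps

**Theorem 6.3.**

*i) If $1\le r<2$ and $1\le p\le2$, then $\Gamma_p(C^r)\le\alpha_p(r)$.*

*ii) If $n\ge3$, $1\le r<n$ and $2<p\le\infty$, then $\Gamma_p(C^r)\le\alpha_p(n)$.*

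*Proof.* We use Lemma A.1 and its notation. It places bumps on a graph $g_0$, over a family of cubes $\mathcal Q$, so that their images do not cancel.

i) By letting $r\downarrow1$, we may assume $\gamma=r-1\in(0,1)$. Take $g_0\in C_c^\infty(\mathbb R^{n-1})$ equal to $x_1^2/2$ on the unit cube. For $k\ge5$ put $\rho_k=2^{-k!}$. Let $T_k$ be the union of the intervals

$$[i2^k\rho_k,(i2^k+1)\rho_k]\subset[0,1],\qquad i\in\mathbb Z .$$

Generation $k$ of $\mathcal Q$ consists of the dyadic cubes in $[0,1]^{n-1}$ whose projection to the $x_1$-axis is one of these intervals and misses $T_l$ for $5\le l<k$. The cubes have disjoint interiors.

Consider $a\in[0,1/2]$ with $\operatorname{dist}(a,T_k)\ge\rho_k$ for all $k\ge5$. These $a$ form a set of measure at least $1/2-3\sum_{k\ge5}2^{-k}>0$. Let $k$ be large and $\rho=\rho_k$. The interval

$$J=[a+\rho^\gamma/2,\ a+\rho^\gamma]$$

misses the earlier $T_l$, since $\rho_k^\gamma<\rho_{k-1}$. Let $\mathcal F$ consist of the cubes of generation $k$ lying over $J$. Their number is at least $c2^{-k}\rho^{\gamma+1-n}=\rho^{r-n+o(1)}$. On each of them $g_0-ax_1$ oscillates by at most $\rho^r$.

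Suppose a line parallel to $\theta$ meets two of the sets $E_Q$, $Q\in\mathcal F$, at points $x$ and $\tilde x$. Since $x_n-ax_1$ is constant on the line,

$$|(x_1-a)^2-(\tilde x_1-a)^2|\le2\rho^r .$$

Hence $|x_1-\tilde x_1|\le2\rho$, and so $|x-\tilde x|\le C\rho$. The line therefore meets boundedly many of these sets. Lemma A.1 applies with $\kappa=n-r$, and its exponent is

$$\frac1r\Big(1+\frac{2r-2}{p}\Big)=\frac1p+\alpha_p(r)<2 .$$

ii) Increasing $r$ shrinks the class, so we may assume $n-1<r<n$. Put $D=2^{n-1}$ and define $\lambda$ by $\lambda^{r-1}=1/D$. The condition $r<n$ gives $\lambda<1/2$.

Bisect the unit cube of $\mathbb R^{n-1}$ in every coordinate, and place a concentric cube of side $\lambda$ in each part. Number these children $i=0,\dots,D-1$. Choose a further closed cube $Q_*$ inside the unit cube, disjoint from the children. Let $\psi$ be a smooth function supported in the open unit cube, with

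$$\psi=ix_1/D\ \text{ near child }i,\qquad\psi=0\ \text{ on }Q_* .$$

Iterate the subdivision. For a cube $R$ of generation $k\ge0$, let $A_R$ be the homothety from the unit cube onto $R$. Set

$$g_0=\sum_{k\ge0}\ \sum_{R\text{ of generation }k}\lambda^{kr}\,\psi\circ A_R^{-1}.$$

The series converges in $C^{n-1}$. Since $n-1\ge2$, the derivatives of order $n-1$ of its terms have disjoint supports. Their Hölder seminorms of order $r-n+1$ are uniformly bounded. Hence $g_0\in C^r$.

The cubes $Q_R=A_R(Q_*)$ are disjoint, and we take them as $\mathcal Q$. If $R$ has address $(i_1,\dots,i_k)$, then $Q_R$ has side $\rho=c\lambda^k$, and on it

$$\nabla g_0=\Big(\sum_{l=1}^ki_lD^{-l}\Big)e_1 .$$

For every $a\in[0,1]$ and every $k$, one of these sums is within $D^{-k}=C\rho^{r-1}$ of $a$. On the corresponding cube, $g_0-ax_1$ oscillates by $O(\rho^r)$. Lemma A.1 applies with this single cube and $\kappa=0$. Its exponent is

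$$\frac1r\Big(1+\frac{r+n-2}p\Big)<2,$$

which tends to $1/p+\alpha_p(n)$ as $r\uparrow n$. □

### 6.3 Tangencies of higher order

**Theorem 6.4.** *For all $p$, we have $\Gamma_p(C^\infty)\le\min_{m=2,\dots,n}\beta_p(m)$.*

*Proof.* Let $m$ attain the minimum, so that $1/p+\beta_p(m)\le3/2$. By Lemma 2.2 we may assume $m\ge3$. Put

$$F(x)=x_n^m+\sum_{i=0}^{m-2}x_{i+1}x_n^i+A|x|^{2m},\qquad K=\{F\le0\}.$$

Apply Sard's theorem to the first two terms divided by $|x|^{2m}$. It gives $A>0$ for which zero is a regular value of $F$. Then $K$ is a $C^\infty$ body.

At $(x,\theta)=(0,e_n)$, the functions $F_0,\dots,F_{m-1}$ vanish and have independent $x$-gradients, and $F_m>0$. By the implicit function theorem, each $\theta$ near $e_n$ has a point $x_\theta$ near $0$ with the same properties. The line through $x_\theta$ in direction $\theta$ is transversal to $\partial K$ at its other intersections, because the nonzero roots of $t^m+At^{2m}$ are simple.

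Fix such a $\theta$ and move $x_\theta$ to the origin. The Malgrange preparation theorem (Golubitsky and Guillemin, 1973), followed by a shift of $t$, gives near the origin

$$F(y+t\theta)=V(y,t)\,q_{z(y)}\big(t-t_0(y)\big),\qquad q_z(\tau)=\tau^m+\sum_{i=0}^{m-2}z_i\tau^i .$$

Here $V>0$, $z$ and $t_0$ are smooth, and $z(0)=0$, $t_0(0)=0$. At the origin, the independent vectors $\nabla_xF_0,\dots,\nabla_xF_{m-2}$ lie in the span of $\nabla z_0,\dots,\nabla z_{m-2}$. So the $z_i$ are part of a smooth coordinate system on $\theta^\perp$. For small $\epsilon>0$, the image $u_\theta$ differs near the origin by a smooth function from

$$U(z)=|\{\tau:|\tau|<\epsilon,\ q_z(\tau)\le0\}| .$$

Substitute $z_i=\delta^{1-i/m}\zeta_i$, with $\zeta$ bounded. The second difference of $U$ with step $\delta$ in $z_0$ equals $\delta^{1/m}\Psi(\zeta)$, where

$$\Psi(\zeta)=|\{-1<q_\zeta\le0\}|-|\{-2<q_\zeta\le-1\}| .$$

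The function $\Psi$ is continuous. At $\zeta=(-2,0,\dots,0)$ it is a positive multiple of $2^{1/m}-2\ne0$. The second difference therefore has size at least $c\delta^{1/m}$ on a set of measure $c\delta^{e}$, where

$$e=\sum_{i=0}^{m-2}\Big(1-\frac im\Big)=\frac{m+1}2-\frac1m .$$

Hence $s_p(u_\theta)\le1/m+e/p=1/p+\beta_p(m)$ on an open set of directions. □

## 7 Validity of the half-derivative rule

**Theorem 7.1.** *The least gains are those in Table 1. For $n\ge3$, the lower bounds in the two entries marked † assume (4.3).*

*Proof.* The lower bounds are Lemma 2.1 and Theorems 3.1, 4.1, 4.2 and 5.2. Each class contains a ball, so its least gain is at most $1/2$ by Lemma 2.2. The smaller upper bounds are Theorems 6.2–6.4. □

**Corollary 7.2.** *Let $2\le r\le\infty$ and $1\le p\le\infty$. The identity*

$$s_p(1_K)=s_p(P_\theta1_K)-\tfrac12$$

*holds for every $C^r$ body $K\subset\mathbb R^n$ and almost every $\theta$ if and only if one of the following is true:*

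*i) $n=2$;*

*ii) $p\le2$;*

*iii) $p\le4$ and $r\ge n$.*

*Proof.* By Lemma 2.2, the identity holds throughout the class exactly when $\Gamma_p(C^r)=1/2$. Now use Table 1 and

$$\alpha_p(m)-\frac12=\frac{(m-2)(2-p)}{2mp},\qquad\beta_p(m)-\frac12=\frac{(m-2)(m+1-p)}{2mp}.$$

Only the upper bound is needed from the entries marked †, so (4.3) is not used. □

**Remark.** The lower bounds for $s_p(P_\theta f)$ pass to finite sums $f=\sum c_i1_{K_i}$. The proof of Lemma 2.2 uses only rays near the edge of the shadow. It therefore applies to such a sum if $c_1\neq0$ and the $C^2$ body $K_1$ contains the other bodies in its interior. This covers the Shepp–Logan phantom.

## 8 Conclusions

For $p\le2$, which includes the value $p=1.5$ used by Vänskä, Lassas and Siltanen, the half-derivative rule holds for every homogeneous $C^2$ body and almost every direction. It needs neither randomness nor isotropy there. For $p<2$, the class $C^2$ cannot be replaced by any $C^r$ with $r<2$.

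For larger $p$, slices and volumes behave differently. In the plane the rule holds for all $C^2$ bodies and all $p$. In $\mathbb R^3$, small flat facets can break it for every $p>2$, on a set of directions of positive measure. Three derivatives of the boundary prevent this, and the rule then holds up to $p=4$, beyond which cusps of the contour break it.

The exact least gain for nonconvex bodies with $r<n$, $n\ge3$ and $p>2$ has been obtained only under the Kakeya maximal inequality. We do not know whether that hypothesis can be avoided for neighbourhoods of hypersurfaces.

## A On random sums of bumps

Let $r>1$ be a noninteger, and let $g_0\in C^r(\mathbb R^{n-1})$ have compact support. Let $\mathcal Q$ be a countable family of cubes in $[0,1]^{n-1}$ with disjoint interiors. Fix a nonzero $\eta\in C_c^\infty((-\frac12,\frac12)^{n-1})$ with $0\le\eta\le1$. For a cube $Q$ with centre $x_Q$ and side $\rho$, put

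$$\eta_Q(x')=\rho^r\eta\Big(\frac{x'-x_Q}\rho\Big),\qquad E_Q=\{x:g_0(x')<x_n\le g_0(x')+\eta_Q(x')\}.$$

**Lemma A.1.** *Let $\kappa\ge0$, and let $\Theta$ be a set of directions (6.1) of positive measure. Assume that each $\theta\in\Theta$ has a sequence $\rho\to0$ and families $\mathcal F\subset\mathcal Q$ of at least $\rho^{-\kappa+o(1)}$ cubes of side $\rho$, such that*

*i) $g_0-ax_1$ oscillates by at most $C\rho^r$ on each $Q\in\mathcal F$;*

*ii) each line parallel to $\theta$ meets at most $C$ of the sets $E_Q$, $Q\in\mathcal F$.*

*If*

$$s:=\frac1r\Big(1+\frac{r+n-2-\kappa}p\Big)<2,$$

*then some $C^r$ body satisfies $s_p(u_\theta)\le s$ on a set of directions of positive measure.*

*Proof.* Let $\xi_Q$ be independent and uniform on $\{0,1\}$, and put $g_\xi=g_0+\sum\xi_Q\eta_Q$. The bumps have disjoint supports and uniformly bounded $C^r$ norms, and their $C^{\lfloor r\rfloor}$ norms tend to zero. So $g_\xi\in C^r$ for every $\xi$.

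Take a smooth body that agrees with $\{x_n\le0\}$ in a large cube about the origin, and replace that part by $\{x_n\le g_\xi(x')\}$. This gives $C^r$ bodies $K_\xi$ with

$$1_{K_\xi}=1_{K_0}+\sum_Q\xi_Q1_{E_Q}.$$

Fix $\theta\in\Theta$ and one of its families $\mathcal F$, and put $\delta=\rho^r$. By i), Lemma 6.1 applies to each $E_Q$, $Q\in\mathcal F$, with $\Lambda$ equal to $x_n-ax_1$ plus a constant. It gives a set $Y_Q$ of measure at least $c\delta\rho^{n-2}$ on which

$$\Delta_h^2P_\theta1_{E_Q}=P_\theta1_{E_Q}\ge c\rho .$$

Here $h=C_1\delta\pi_\theta e_n$ with $C_1$ large, the same for all $Q$. By ii), the union $Y$ of the sets $Y_Q$ has measure at least $\rho^{r+n-2-\kappa+o(1)}$.

For each $y\in Y$, changing one suitable $\xi_Q$ changes $\Delta_h^2P_\theta1_{K_\xi}(y)$ by at least $c\rho$. Hence

$$\mathbb P\big(|\Delta_h^2P_\theta1_{K_\xi}(y)|\ge c\rho/2\big)\ge\tfrac12 .$$

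The fraction of $Y$ on which this inequality holds has expectation at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. On that event,

$$\omega_p(P_\theta1_{K_\xi},C_1\delta)\ge c\rho|Y|^{1/p}\ge\delta^{s+o(1)} .$$

With probability at least $1/3$, this occurs for infinitely many $\rho$ in the sequence. By (2.1), $\mathbb P(s_p(P_\theta1_{K_\xi})\le s)\ge1/3$ for every $\theta\in\Theta$. Fubini's theorem gives a single $\xi$ that works on a set of directions of positive measure. □
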